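# A SHORT TERMINATION PROOF FOR PARAMETRIC LINEAR AND CONVEX QUADRATIC PROGRAMMING, WITH A CORRECTION TO RITTER'S ALGORITHM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Ritter's algorithm traces an optimal solution of a linear or convex quadratic program whose cost vector and right hand side are affine in one parameter. As printed in 1981 it can cycle, as we show by an example in two variables. We correct the one faulty case, which never occurs for linear programs. We then give a short proof that the corrected algorithm, started from an optimal working set with nonsingular Kuhn-Tucker matrix, has all the properties asserted in Ritter's theorem. The proof needs no nondegeneracy, no strict convexity, and no finiteness theorem for another pivoting method.

AMS Subject Classification: 90C31, 90C20

Key Words: Parametric programming, Quadratic programming, Degeneracy, Least-index rule

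## SIGNIFICANCE AND EXPLANATION

A parametric method follows an optimal solution while prices or capacities vary. It holds some constraints as equations, and revises this working set when a slack or a multiplier is about to become negative. Many revisions may be needed before the parameter can advance, and one must prove that they come to an end.

Two observations make the proof short. If slacks and multipliers are compared as functions of the parameter, the various tests for releasing a constraint become a single ratio test. Moreover, a loop caused by slacks and a loop caused by multipliers satisfy the same inequality, so one sign argument excludes both.

## 1. Introduction

Ritter [9] proposed an algorithm for parametric linear and convex quadratic programs that treats violated constraints before negative multipliers and breaks ties by the smallest index. His main theorem says that it produces finitely many affine pieces of an optimal solution, and that it stops only at the end of the parameter interval or at a value beyond which no optimal solution exists. Cycling is dealt with in his Lemmas 7 to 9. They use two auxiliary linear programs, two appeals to Bland's theorem [3], two descent functions, and a four-case analysis of the release of a constraint.

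We replace these three lemmas by an invariant and one direct argument. A correction is needed first, because **the theorem is false for the algorithm exactly as printed**. Formulas (4.17) and (4.18) of [9] fail in one case, and this can cause cycling even for a strictly convex problem. We change the algorithm in that case only, and prove the whole theorem under Ritter's assumptions. Every run on which his formulas are valid is unchanged, including every run on a linear program. Our comments concern the 1981 report; we have not examined its later proceedings version.

Other treatments of ties hand the difficulty to a second method. Arseneau and Best [1] solve an auxiliary quadratic program. Gärtner, Giesen, Jaggi and Welsch [5] run the criss-cross method and rely on the finiteness theorem of Klafszky and Terlaky [7]. Schmelzer [10] reduces ties in the critical line algorithm to Murty's least-index theorem, assuming a positive definite matrix and independent active constraints. The proof below uses only linear algebra and the Kuhn-Tucker conditions.

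Several ingredients are known. Taking signs just to the right of a critical value is the symbolic perturbation used in [5]. The correction keeps a constraint in the working set while the point moves away from it, as in the method of Dantzig and of van de Panne and Whinston [11]; see also Gill and Wong [6]. Examining the largest index exchanged in a loop is Bland's idea [3]. Avis and Kaluzny [2] give a short version for linear inequalities, and Chang and Cottle [4] apply least-index rules to quadratic programs. The stopping certificates and the count of parameter intervals follow [9]. Our contribution is the counterexample and the reduction of all the anti-cycling analysis to the invariant (4.2) and the inequality (4.3).

Section 2 fixes the notation and Section 3 describes changes of the working set. Section 4 contains the algorithm, the counterexample, and the proof of the theorem.

## 2. The problem and preliminary results

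Let $C$ be a symmetric positive semidefinite $(n,n)$-matrix and let $A$ have rows $a_1',\dots,a_m'$. Put $c(t)=c+tq$ and $b(t)=b+tp$. For $\underline t\le t\le\bar t$ consider

$$\min\Big\{Q(x;t)=c(t)'x+\tfrac12x'Cx \;\Big|\; Ax\le b(t)\Big\}. \tag{2.1}$$

By the Kuhn-Tucker theorem [8], $x$ is optimal if and only if there are multipliers $u\ge0$ and slacks $y\ge0$ with $u'y=0$ and

$$Cx+A'u=-c(t),\qquad Ax+y=b(t). \tag{2.2}$$

For a working set $J\subset\{1,\dots,m\}$ let $A_J$ be the matrix with rows $a_i'$, $i\in J$, and let $L(J)$ be the span of these $a_i$. We write $J+k$ and $J-l$ for adding and deleting an index. Call $J$ *regular* if the $a_i$, $i\in J$, are linearly independent and, together with the columns of $C$, span $\mathbb R^n$.

**Lemma 1**

The matrix $\begin{pmatrix}C&A_J'\\A_J&0\end{pmatrix}$ is nonsingular if and only if $J$ is regular.

*Proof:* If $Cx+A_J'v=0$ and $A_Jx=0$, then $x'Cx=0$, and hence $Cx=0$. The kernel is therefore $(\ker C\cap\ker A_J)\times\ker A_J'$. ∎

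Thus a regular $J$ determines exactly one solution $(x,u,y)$ of (2.2) with

$$u_i=0\quad(i\notin J),\qquad y_i=0\quad(i\in J). \tag{2.3}$$

We call it the *solution of $J$*. It is affine in $t$. We say that $J$ is *optimal at $\hat t$* if it is regular and $u(\hat t)\ge0$, $y(\hat t)\ge0$. Then $x(\hat t)$ solves (2.1) for $t=\hat t$.

As in [9], the algorithm is given a set that is optimal at $\underline t$. Such a set exists whenever (2.1) is solvable at $\underline t$ and Ritter's condition $\operatorname{rank}(C,A')=n$ holds. To see this, take a Kuhn-Tucker triple with the fewest nonzero components in $(u,y)$. The $a_i$ with $u_i>0$ are independent, since moving $u$ along a dependence would create another zero. The columns of $C$ and the $a_i$ with $y_i=0$ span $\mathbb R^n$, since a vector $s\neq0$ orthogonal to them would have $As\ne0$, and moving $x$ along $s$ or $-s$ would create another zero. Now extend $\{i\mid u_i>0\}$ to a maximal subset of $\{i\mid y_i=0\}$ with independent $a_i$.

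Let $\hat t$ be the current parameter value. For real affine functions $\varphi,\psi$ write $\varphi\prec\psi$ if $\varphi(t)<\psi(t)$ for all $t>\hat t$ sufficiently close to $\hat t$. This total order compares first the values at $\hat t$ and then the slopes. It is applied to vectors componentwise, and equations between affine functions are identities in $t$. Note that

$$\varphi(\hat t)\ge0,\ \ \varphi\prec0\quad\Longrightarrow\quad\varphi(\hat t)=0\ \text{ and }\ \varphi(t)<0\text{ for all }t>\hat t. \tag{2.4}$$

## 3. Basic properties of a change of the working set

Let $J$ be regular and $l\in J$. By Lemma 1 there are unique vectors $s,r$ such that, with $d=As$,

$$Cs+A'r=0,\qquad r_i=0\ \ (i\notin J),\qquad d_l=1,\qquad d_i=0\ \ (i\in J-l). \tag{3.1}$$

Multiplying the first equation by $s'$ gives

$$r_l=-s'Cs\le0,\qquad\text{and } r_l=0 \text{ implies } Cs=0 \text{ and } r=0. \tag{3.2}$$

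Every solution of (2.2) satisfies

$$u'd=-(c(t)+Cx)'s, \tag{3.3}$$

and the left side equals $u_l$ if $u$ vanishes outside $J$. Constraint $l$ will be released by the move

$$(x,u,y)\ \longmapsto\ (x-\theta s,\ u-\theta r,\ y+\theta d), \tag{3.4}$$

which preserves (2.2) for every affine function $\theta$ of $t$.

**Lemma 2**

Let $J$ be regular.

i) If $a_k\notin L(J)$, then $J+k$ is regular.

ii) If $l\in J$ and $r_l\ne0$, then $J-l$ is regular.

iii) If $l\in J$ and $a_k's\ne0$, then $J-l+k$ is regular.

*Proof:* Part i) is immediate. Let $H$ be the span of $L(J-l)$ and the columns of $C$, so that $H$ and $a_l$ span $\mathbb R^n$. If $r_l\neq0$, then $a_l\in H$ by (3.1), so $H=\mathbb R^n$. This proves ii). If $r_l=0$, then $H=s^\perp$ by (3.2). In either case $a_k's\ne0$ implies that $H$ and $a_k$ span $\mathbb R^n$, and that $a_k\notin L(J-l)$. ∎

## 4. The algorithm and its finite termination

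Cycle $j=0,1,\dots$ begins with a value $\hat t=t_j$, a set $J$ optimal at $\hat t$, and the solution $(x,u,y)$ of $J$. It records this $x$ as

$$x_j(t)=h_{1j}+(t-t_j)h_{2j}.$$

Here $t_0=\underline t$, and $t_{j+1}=t_j$ unless Step 1.3 is used. To *exchange* means to replace $J$ by $J-l+k$. The cycle ends when Step 1.3, Step 2 or Step 3 is complete.

**Step 1**

1.1 If some $y_k\prec0$, take the smallest such $k$ and go to Step 2.

1.2 Otherwise, if some $u_l\prec0$, take the smallest such $l$ and go to Step 3.

1.3 Otherwise keep $J$ and put $t_{j+1}=\sup\{t\mid u(t)\ge0,\ y(t)\ge0\}$. Stop if $t_{j+1}\ge\bar t$.

**Step 2**

2.1 If $a_k\notin L(J)$, add $k$ to $J$.

2.2 Otherwise define $d$ by $A'd=0$, $d_k=1$, and $d_i=0$ for $i\notin J+k$. Stop if $d\ge0$. If not, put

$$\theta=\min\{u_i(\hat t)/(-d_i)\mid d_i<0\},$$

let $l$ be the smallest index attaining the minimum, and exchange.

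**Step 3**

Compute $s,r,d$ from (3.1) and list the affine functions

$$y_i/(-d_i)\quad(\text{for } d_i<0),\qquad\quad u_l/r_l\quad(\text{if } r_l<0). \tag{4.1}$$

Stop if the list is empty. Otherwise let $\theta$ be its least member under $\prec$. Let $k$ be the smallest $i$ with $d_i<0$ and $y_i/(-d_i)=\theta$, if there is one. Make the move (3.4), and then use the first applicable rule.

3.1 If there is no $k$, delete $l$ from $J$.

3.2 If now $u_l=0$, or if $a_k\in L(J)$, exchange.

3.3 Add $k$ to $J$. If now $y_l\ne0$, repeat Step 3 with the same $l$ and the current $(x,u,y)$.

**Relation to the printed algorithm**

We read "smallest index" in [9] as referring to constraint numbers, and evaluate its Steps 2 and 3 at the current parameter value. Steps 1 and 2 above are then Ritter's. He passes from Step 1.3 directly to the next change of $J$, which affects only the numbering of the cycles.

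In his notation $r_l=\omega$ and $u_l/r_l=(t-\hat t)\sigma_0$. The least slack ratio in (4.1), if there is one, is $(t-\hat t)\tau_0$ when $I_{4j}\ne\emptyset$ and $\tau_1+(t-\hat t)\tau_2$ otherwise. Hence his Step 3 makes the same decisions as ours, except when

$$\theta\succ0,\qquad a_k\notin L(J),\qquad u_l\ne0\ \text{ after the move}.$$

We call this the *exceptional case*. Here we add $k$ and repeat Step 3. Ritter exchanges, and asserts in (4.17) and (4.18) of [9] that the moved point is the $x$ of the solution of $J-l+k$. That is impossible: the gradient there is $-A'u$ with $u_l\neq0$, and the $a_i$, $i\in J+k$, are independent, so the gradient is not in $L(J-l+k)$.

**Example**

For $0\le t\le1$ minimize $\tfrac12(\xi_1^2+\xi_2^2)$ over $x=(\xi_1,\xi_2)'$ subject to the following constraints, numbered 1 to 4:

$$-\xi_1-\xi_2\le-3t,\qquad \xi_1\le t,\qquad 5\xi_1-\xi_2\le0,\qquad \xi_2\le4t.$$

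The set $\{1\}$ is optimal at $0$. Started there, the printed algorithm runs as follows. All multipliers vanish at $\hat t=0$, so all ratios in Step 2.2 are zero.

| $J$ | $x/t$ | $y/t$ | Computation | Change |
|---|---|---|---|---|
| $\{1\}$ | $(\frac32,\frac32)$ | $(0,-\frac12,-6,\frac52)$ | $a_2\notin L(J)$ | add 2 |
| $\{1,2\}$ | $(1,2)$ | $(0,0,-3,2)$ | $a_3=a_1+6a_2$ | 3 replaces 1 |
| $\{2,3\}$ | $(1,5)$ | $(3,0,0,-1)$ | $a_4=5a_2-a_3$ | 4 replaces 2 |
| $\{3,4\}$ | $(\frac45,4)$ | $(\frac95,\frac15,0,0)$ | $u_3=-\frac{4t}{25}$, $s=(\frac15,0)$, $u_3/r_3=4t$; constraint 1 has ratio $9t$ | delete 3 |
| $\{4\}$ | $(0,4)$ | $(1,1,4,0)$ | $u_4=-4t$, $s=(0,1)$, $u_4/r_4=4t$; constraints 1, 3 have ratios $t$, $4t$ | 1 replaces 4 |

The last line is the exceptional case. It restores $\{1\}$, so the printed algorithm never leaves $t=0$.

Rule 3.3 continues instead from $x=t(0,3)$ with $J=\{1,4\}$. Then $s=(-1,1)$, $\theta=t/2$, and 3 replaces 4. The result $x=t(\frac12,\frac52)$, with $u_1=13t/6$ and $u_3=t/3$, is optimal for all $t\ge0$.

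We now prove three lemmas about the corrected algorithm.

**Lemma 3**

Each cycle is finite and either stops or ends with a set optimal at $t_{j+1}$. If it ends with Step 3, the solution of the new set has the $x$ and $y$ produced by the last move, and $y\succeq0$.

*Proof:* For Step 1.3 there is nothing to prove. In Step 2 we have $y_k(\hat t)=0$ by (2.4). The new set is regular by Lemma 2, where for an exchange $a_k's=-d_l\neq0$. At $\hat t$, equations (2.2) and (2.3) for the new set are satisfied by the old values, with $u(\hat t)$ replaced by $u(\hat t)+\theta d\ge0$ in Step 2.2. So the new set is optimal at $\hat t$.

We claim that each pass through Step 3 begins with a regular set $J\ni l$ and a solution of (2.2) such that

$$u_i=0\ \ (i\notin J),\qquad y_i=0\ \ (i\in J-l),\qquad y\succeq0,\qquad u(\hat t)\ge0,\qquad u_l\prec0. \tag{4.2}$$

Step 1 ensures this for the first pass. Given (4.2), we have $u_l(\hat t)=0$ by (2.4), and $\theta\succeq0$. By (3.1) and the choice of $\theta$, the move preserves the first three conditions and leaves $u_l\preceq0$. It makes $y_k=0$ if $k$ exists, and $u_l=0$ otherwise. It does not alter $u(\hat t)$, because either $r=0$, or $0\preceq\theta\preceq u_l/r_l$ and so $\theta(\hat t)=0$. The new set is regular by Lemma 2. Since $u_l\ne0$ under rule 3.3, a repeated pass again begins with (4.2). Each repetition enlarges $J$, so there are at most $n$ passes.

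After the last pass the triple satisfies (2.3) for the new set, unless rule 3.2 was used with $u_l\neq0$. In that case $L(J-l+k)=L(J)$, so $A'u$ can be rewritten as a combination of the $a_i$, $i\in J-l+k$. This gives the solution of the new set. The rewriting changes neither $x$ nor $y$, and it does not change $u(\hat t)$ because $u_l(\hat t)=0$. ∎

**Lemma 4**

If the algorithm stops in Step 2 or Step 3, then (2.1) has no optimal solution for any $t>\hat t$.

*Proof:* Let $t>\hat t$. In Step 2 we have $d\ge0$, $A'd=0$, and $b(t)'d=y(t)'d=y_k(t)<0$ by (2.4). So $Ax\le b(t)$ has no solution.

In Step 3 we have $As\ge0$ and $r_l=0$, hence $Cs=0$. By (3.3), (4.2) and (2.4), $c(t)'s=-u_l(t)>0$. From any feasible point the ray in direction $-s$ is therefore feasible, and $Q$ tends to $-\infty$ along it. ∎

**Lemma 5**

A nonempty sequence of consecutive cycles that avoids Step 1.3 cannot end with the set with which it began.

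*Proof:* Suppose there is such a loop. It then repeats forever with $\hat t$ fixed. By Lemma 3, Step 3 is never followed directly by Step 2. So either all cycles of the loop use Step 2, or all use Step 3. Fix $t>\hat t$ so close to $\hat t$ that each of the finitely many affine functions computed in the loop has at $t$ its sign under $\prec$.

For each cycle define vectors $f,g$ from the solution with which it begins:

$$f=y(t),\ \ g=u(\hat t)\quad\text{(Step 2)},\qquad\qquad f=u(t),\ \ g=y(t)\quad\text{(Step 3)}.$$

Superscripts will indicate cycles. We first show that every cycle is a single exchange with $\theta=0$, that $g$ is constant, and that

$$(f^\alpha)'d^\beta<0\qquad\text{for all cycles }\alpha,\beta\text{ of the loop}. \tag{4.3}$$

*Case 1: Step 2.* No cycle shrinks $J$, so none enlarges it, and all are exchanges. Since $A'd^\beta=0$, the product $(f^\alpha)'d^\beta=b(t)'d^\beta$ does not depend on $\alpha$. For $\alpha=\beta$ it equals $y_k(t)<0$, which gives (4.3). Each cycle adds $\theta d$ to $g$ with $\theta\geq0$, so $\sum_\beta\theta^\beta d^\beta=0$. By (4.3) every $\theta^\beta$ is zero, and $g$ is constant.

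*Case 2: Step 3.* By (3.2) and (3.3), a move changes $Q(x(t);t)$ by the value at $t$ of

$$\tfrac12\,\theta\,\big[\,u_l+(u_l-\theta r_l)\,\big].$$

This is negative unless $\theta=0$, because $u_l\prec0$ and $u_l-\theta r_l\preceq0$. Since $x$ returns to its initial value, every $\theta$ is zero. Thus $x$ and $g$ are constant, and neither rule 3.1 nor a repetition occurs. Again no cycle shrinks $J$, so all are exchanges. By (3.3), the product $(f^\alpha)'d^\beta=-(c(t)+Cx(t))'s^\beta$ does not depend on $\alpha$. For $\alpha=\beta$ it equals $u_l(t)<0$, which gives (4.3).

In both cases, then, a cycle exchanges two indices:

- its *first* index, chosen in Step 1, is the smallest $i$ with $f_i<0$;
- its *second* index, chosen by the ratio test, is the smallest $i$ with $d_i<0$ and $g_i=0$.

Let $F$ be the set of indices exchanged during the loop. An index $i\notin F$ contributes nothing to the product in (4.3). Indeed, if $i$ is always in $J$, then $f_i=0$ in Case 1 and $d_i=0$ in Case 2. If it is never in $J$, then $d_i=0$ in Case 1 and $f_i=0$ in Case 2. An index $i\in F$ is sometimes inside $J$ and sometimes outside, so $g_i=0$ by (2.3).

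The largest index $\mu$ in $F$ both enters and leaves $J$. It is therefore the first index of some cycle $\alpha$ and the second index of some cycle $\beta$. By the two selection rules, $f^\alpha$ and $d^\beta$ are both negative at $\mu$ and both nonnegative on $F-\mu$. Hence $(f^\alpha)'d^\beta>0$, contrary to (4.3). ∎

The main result follows.

**Theorem**

Let $C$ be symmetric positive semidefinite, and start the algorithm above from a set optimal at $\underline t$. It stops after a finite number $\nu$ of cycles, having determined values $t_0,\dots,t_\nu$ (possibly $t_\nu=\infty$) and vectors $h_{1j},h_{2j}$, $0\le j<\nu$, with these properties:

i) $\underline t=t_0\le t_1\le\dots\le t_\nu$.

ii) For $0\le j<\nu$, the point $x_j(t)=h_{1j}+(t-t_j)h_{2j}$ solves (2.1) for every real $t$ with $t_j\le t\le t_{j+1}$.

iii) If $t_\nu<\bar t$, then (2.1) has no optimal solution for any $t>t_\nu$.

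*Proof:* In Step 1.3 we have $u\succeq0$ and $y\succeq0$, so the parameter strictly increases, to a value that depends only on $J$. This step is therefore used at most once for each set. By Lemma 5, no set recurs while the step is not used. There are finitely many sets and each cycle is finite, so the algorithm stops, and i) holds.

By Lemma 3, the closed interval on which the set of cycle $j$ is optimal contains $t_j$. Since $t_{j+1}$ is either $t_j$ or the right end of this interval, ii) holds. If $t_\nu<\bar t$, the stop occurred in Step 2 or Step 3, and Lemma 4 gives iii). ∎

**Remark**

The conclusions also hold for the printed algorithm on every run that meets the exceptional case only finitely often. An exceptional exchange still yields a set optimal at $\hat t$, by Lemma 2 iii) and $u_l(\hat t)=y_k(\hat t)=0$, and after the last such exchange the two algorithms agree. If $C=0$, then $L(J)=\mathbb R^n$ for every regular $J$, so the exceptional case never occurs. For linear programs Ritter's theorem thus holds without any correction.
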